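\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title{Support Recovery Without a Dual Witness:\\
A Projection Proof for Contextual Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual Deconvolution \citep{forouhesh2026} splits a demand series into a smooth baseline and sparse shocks. Its main theorem says that the estimated shocks are unique, contain no false events and are close to the true ones, and it bounds the error of the baseline. The original proof uses a primal--dual witness and Gaussian concentration for Lipschitz functions. We prove the whole theorem, with the same hypotheses, constants and probability, using neither. The argument is a \textbf{projection comparison}. Once the noise is moved from the quadratic loss into the $\ell_1$ penalty, replacing the false shocks of any candidate by their least-squares fit on the true support lowers the penalty and cannot raise the loss. No subgradient, optimality equation or auxiliary optimization problem appears, and the proof is self-contained.
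\end{abstract}

\section{Introduction}

A sparse-plus-smooth decomposition is useful to a planner only if the shocks it reports are real. For Contextual Deconvolution (CD), this guarantee is Theorem~1 of \citet{forouhesh2026}. Its difficult part is to show that a Lasso with an incoherent design sets every coefficient outside the true support exactly to zero.

The usual proofs of such statements go through the optimality conditions of a nonsmooth problem. The original one solves a restricted Lasso, extracts a subgradient, solves for the estimation error, and checks strict feasibility of a dual vector. It then appeals to a further result to conclude that the full problem has no other solution.

We show instead that \textbf{every candidate with a false shock can be improved} by one fixed linear map. Nothing needs to be known about the minimizer beforehand.

\paragraph{Contributions.}
\begin{enumerate}
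\item \textbf{Support Recovery by Direct Comparison.} The absence of false shocks follows from the triangle inequality and the fact that orthogonal projections do not increase length. Uniqueness and the shock error bound then take one line each.
\item \textbf{An Elementary Baseline Bound.} The smoothing bias is read off from the identity that eliminates the baseline. The noise floor needs only Markov's inequality.
\end{enumerate}

\textbf{Scope and positioning.} The estimator and the theorem are Forouhesh's, and our contribution is the proof. Section~\ref{sec:method} explains the idea. Appendix~\ref{app:theory} contains the full statement and the complete proof.

\section{Related Work}

\subsection{Dual Certificates for the Lasso}

Support recovery under incoherence goes back to \citet{fuchs2005}, \citet{tropp2006}, \citet{zhao2006} and \citet{wainwright2009}, whose primal--dual witness is the method used for CD. \citet[Lemma~6]{tropp2006}, with the correction in \citet{tropp2009}, describes a restricted minimizer by a subgradient and then studies perturbations of it.

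The most direct earlier Lasso argument we know is that of \citet[Lemmas~6.1--6.2]{vandegeer2009}, written for noiseless data. It eliminates the active block from the Karush--Kuhn--Tucker (KKT) equations and uses the positivity of a Schur complement. This amounts to testing those equations along the direction in which our map moves. We take the whole step in that direction and compare values, which makes the equations unnecessary.

\subsection{Primal Arguments}

The map itself is not new. \citet{tropp2004} proves exact recovery for noiseless basis pursuit by observing that, under incoherence, the pseudoinverse of the true columns shrinks the $\ell_1$ norm of any competing representation. This is the closest precedent for our proof. There all competitors fit the data exactly, so there is no loss to control. Our addition is to split the noisy penalized objective so that the same map acts favorably on both parts. We have not seen that argument elsewhere.

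Dominating the noise term by the penalty, and bounding the error by comparing the estimate with the truth, are standard in Lasso oracle inequalities \citep[Ch.~6]{buhlmann2011}. We use both devices.

\subsection{Hybrid Smoothers and Gaussian Quadratic Forms}

Eliminating a quadratically penalized component to obtain a Lasso is done by \citet{forouhesh2026} and earlier by \citet[\S3.3]{hofkes2024}. We keep this reduction, as well as Forouhesh's union bound and three-term splitting of the baseline error. Our bound on the noise floor is the classical exponential-moment calculation for weighted $\chi^2$ variables \citep[Lemma~1]{laurent2000}. Each of these steps is carried out in full below.

\section{Method: Projection Under a Tilted Penalty}
\label{sec:method}

\subsection{Problem Formulation}

Write $u^*\in\R^T$ for the true baseline and $x^*\in\R^T$ for the true shocks; these are $\mathbf{x}^*_{\mathrm{base}}$ and $\mathbf{x}^*_{\mathrm{spec}}$ in the source. The data are
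\begin{equation}
b=u^*+Ax^*+\varepsilon,\qquad
\varepsilon\sim\mathcal N(0,\sigma^2I),\qquad
A=\sum_{m}\sum_{k=0}^{n}\phi_m(k)\,D_k\operatorname{diag}(f_m),
\label{eq:model}
\end{equation}
where $D_k$ delays a series by $k$ days, $f_m\in\{0,1\}^T$ is the calendar of event type $m$, and $\phi=(\phi_m(k))_{m,k}$ is the kernel. Given a difference operator $L$ and weights $\lambda_s,\lambda_1>0$, the CD estimate $(\hat u,\hat x)$ minimizes
\begin{equation}
\|b-u-Ax\|_2^2+\lambda_s\|Lu\|_2^2+\lambda_1\|x\|_1 .
\label{eq:cd}
\end{equation}

\subsection{Why the Noise Belongs in the Penalty}

Minimizing over $u$ leaves a Lasso with a design $M$ and a response $Mx^*+w$. Up to a constant, its objective is
\[
\underbrace{\|M(x-x^*)\|_2^2}_{\text{noiseless loss}}
\;+\;\underbrace{\lambda_1\|x\|_1-2w^\top Mx}_{\text{tilted penalty}} .
\]
Replace each false column used by $x$ with its orthogonal projection onto the span of the true columns. The noiseless loss cannot increase, because $Mx^*$ lies in that span. Incoherence with margin $\gamma$ says that the replacement needs at most $1-\gamma$ times as much $\ell_1$ mass. The tilt changes the price of a unit of mass by a factor between $1-\gamma/2$ and $1+\gamma/2$. Support recovery therefore comes down to
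\[
(1+\gamma/2)(1-\gamma)<1-\gamma/2 .
\]

\section{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists what each argument needs in order to exclude false shocks.

\begin{table}[ht]
\centering
\footnotesize
\caption{Ingredients of proofs that the Lasso selects no false variable.}
\label{tab:compare}
\begin{tabular}{@{}lccc@{}}
\toprule
Proof & Subgradients & Restricted Lasso & Solving KKT equations\\
\midrule
\citet{wainwright2009}; \citet{forouhesh2026} & yes & yes & yes\\
\citet{tropp2006,tropp2009} & yes & yes & yes\\
\citet{vandegeer2009} & yes & no & yes\\
Projection comparison & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Finding 1: Two imported results disappear.} The original proof relies on two facts that it does not prove: that strict dual feasibility forces uniqueness, and the Gaussian concentration theorem for Lipschitz functions. Ours uses linear algebra, the scalar Gaussian tail bound, and the formula $\mathbb E\,e^{a\xi^2/2}=(1-a)^{-1/2}$ for $\xi\sim\mathcal N(0,1)$ and $a<1$.

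\textbf{Finding 2: No constant is lost.} The comparison tolerates the same noise level as the original witness calculation. It also recovers the sharper error constant that appears inside that calculation (Remark~\ref{rem:constants}).

\section{Conclusion and Future Work}

The recovery guarantee for CD follows from comparing objective values twice. Comparing a candidate with its projection gives the support, and comparing the estimate with the truth gives the error.

\paragraph{Limitations.} We use incoherence in the sign-uniform form that the theorem assumes. Dual certificates can also exploit weaker conditions that depend on the signs of $x^*$. The source's supplementary results on estimated and pooled kernels are not treated here.

\paragraph{Future Work.} The comparison uses little about the penalty beyond subadditivity and additivity across the support and its complement. It may therefore be useful for group penalties that couple several products.

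\appendix

\section{Theoretical Guarantees}
\label{app:theory}

\subsection{Notation and elimination of the baseline}

Let $S=\supp(x^*)$ and $s=|S|$, and set
\[
S_\lambda=(I+\lambda_sL^\top L)^{-1},\qquad P=I-S_\lambda,\qquad M=P^{1/2}A .
\]
Then $0\prec S_\lambda\preceq I$ and $0\preceq P\preceq I$. We write $M_j$ for the $j$th column of $M$ and $M_S$ for the submatrix of columns in $S$. For all $r,u\in\R^T$,
\begin{equation}
\|r-u\|_2^2+\lambda_s\|Lu\|_2^2
=\|P^{1/2}r\|_2^2+(u-S_\lambda r)^\top S_\lambda^{-1}(u-S_\lambda r),
\label{eq:square}
\end{equation}
since both sides expand to $r^\top r-2r^\top u+u^\top S_\lambda^{-1}u$. Take $r=b-Ax$. It follows that $(\hat u,\hat x)$ minimizes \eqref{eq:cd} exactly when $\hat u=S_\lambda(b-A\hat x)$ and $\hat x$ minimizes
\[
F(x)=\|P^{1/2}b-Mx\|_2^2+\lambda_1\|x\|_1 .
\]
A minimizer exists because $F$ is continuous and $F(x)\ge\lambda_1\|x\|_1$.

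\subsection{Theorem 1: Recovery of the shocks and the baseline}

\begin{assumption}\label{ass}
For some $\varepsilon_L\ge0$, $\gamma\in(0,1]$ and $\kappa>0$:
\begin{enumerate}
\item[(A1)] \textbf{Smooth baseline.} $\|Lu^*\|_2\le\varepsilon_L$.
\item[(A2)] \textbf{Bounded columns.} $\|M_j\|_2\le1$ for all $j$.
\item[(A3)] \textbf{Incoherence.} $\|(M_S^\top M_S)^{-1}M_S^\top M_j\|_1\le1-\gamma$ for all $j\notin S$.
\item[(A4)] \textbf{Conditioning on $S$.} $M_S^\top M_S\succeq\kappa I$.
\item[(A5)] \textbf{Penalty level.} $\lambda_1\ge\frac4\gamma\bigl(2\sigma\sqrt{\log T}+\sqrt{\lambda_s}\,\varepsilon_L\bigr)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{forouhesh2026}}]
If Assumption~\ref{ass} holds, then the following are all true outside an event of probability at most $3/T$.
\begin{enumerate}
\item[(a)] \textbf{Support.} $F$ has exactly one minimizer $\hat x$, and $\supp(\hat x)\subseteq S$.
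\item[(b)] \textbf{Shock error.} $\|\hat x-x^*\|_2\le2\lambda_1\sqrt s/\kappa$.
\item[(c)] \textbf{Signs.} If $|x_j^*|>2\lambda_1\sqrt s/\kappa$ for all $j\in S$, then $\sign(\hat x)=\sign(x^*)$.
\item[(d)] \textbf{Baseline error.} Put $\rho_A=\|A\|_2$ and $\deff=\operatorname{tr}(S_\lambda^2)$. Then $\rho_A\le\|\phi\|_1$ and
\[
\|\hat u-u^*\|_2\le\sqrt{\lambda_s}\,\varepsilon_L
+\rho_A\frac{2\lambda_1\sqrt s}{\kappa}
+\sigma\bigl(\sqrt{\deff}+\sqrt{2\log T}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $T>3$.

\emph{Step 1 (moving the noise into the penalty).} Setting $r=u=u^*$ in \eqref{eq:square} and using (A1) gives
\begin{equation}
\|P^{1/2}u^*\|_2\le\sqrt{\lambda_s}\,\varepsilon_L .
\label{eq:bias}
\end{equation}
Let $w=P^{1/2}(u^*+\varepsilon)$, so that $P^{1/2}b=Mx^*+w$. Expanding the square,
\begin{equation}
F(x)=\|M(x-x^*)\|_2^2+N(x)+\text{const},\qquad
N(x):=\lambda_1\|x\|_1-2w^\top Mx .
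\label{eq:split}
\end{equation}
Like the $\ell_1$ norm, $N$ satisfies $N(v+z)\le N(v)+N(z)$, with equality when $v$ and $z$ have disjoint supports.

By (A2), each $M_j^\top P^{1/2}\varepsilon$ is a centered Gaussian of variance at most $\sigma^2$. Its modulus therefore exceeds $2\sigma\sqrt{\log T}$ with probability at most $2/T^2$. A union bound, together with \eqref{eq:bias}, (A2) and (A5), gives $\|M^\top w\|_\infty\le\gamma\lambda_1/4$ with probability at least $1-2/T$. On this event, which we assume in Steps 2 and 3,
\begin{equation}
(1-\tfrac\gamma2)\lambda_1\|x\|_1\le N(x)\le(1+\tfrac\gamma2)\lambda_1\|x\|_1
\qquad\text{for all }x .
\label{eq:tilt}
\end{equation}

\emph{Step 2 (projection).} Suppose $x=v+z$, with $v$ supported on $S$ and $z\ne0$ supported off $S$. Let $z'$ equal $(M_S^\top M_S)^{-1}M_S^\top Mz$ on $S$ and zero elsewhere (so $z'=0$ if $S$ is empty). Then $Mz'=\Pi Mz$, where $\Pi$ is the orthogonal projection onto the range of $M_S$. Since $\Pi$ fixes $M(v-x^*)$,
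\[
\|M(v+z'-x^*)\|_2=\|\Pi M(x-x^*)\|_2\le\|M(x-x^*)\|_2 .
\]
By (A3) and the triangle inequality, $\|z'\|_1\le(1-\gamma)\|z\|_1$. Hence \eqref{eq:tilt} gives
\begin{equation}
N(z')\le(1+\tfrac\gamma2)(1-\gamma)\lambda_1\|z\|_1
<(1-\tfrac\gamma2)\lambda_1\|z\|_1\le N(z),
\label{eq:key}
\end{equation}
and so $N(v+z')\le N(v)+N(z')<N(v)+N(z)=N(x)$. By \eqref{eq:split}, $F(v+z')<F(x)$.

Every minimizer is thus supported on $S$. On the subspace of such vectors $F$ is strictly convex by (A4), so the minimizer is unique. This proves (a).

\emph{Step 3 (shock error).} The vector $\Delta=x^*-\hat x$ is supported on $S$. From (A4), $F(\hat x)\le F(x^*)$ and \eqref{eq:tilt},
\[
\kappa\|\Delta\|_2^2\le\|M\Delta\|_2^2\le N(x^*)-N(\hat x)\le N(\Delta)
\le\tfrac32\lambda_1\sqrt s\,\|\Delta\|_2 .
\]
This proves (b). Under the hypothesis of (c), it follows that $|\Delta_j|<|x_j^*|$ on $S$, while $\hat x$ and $x^*$ both vanish off $S$. This proves (c).

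\emph{Step 4 (baseline error).} Each matrix $D_k\operatorname{diag}(f_m)$ has norm at most $1$, so $\rho_A\le\|\phi\|_1$. Substituting \eqref{eq:model} into $\hat u=S_\lambda(b-A\hat x)$ gives
\[
\hat u-u^*=-Pu^*+S_\lambda A\Delta+S_\lambda\varepsilon .
\]
As $P^{1/2}$ and $S_\lambda$ are contractions, \eqref{eq:bias} and (b) bound the first two vectors by the first two terms in (d).

For the third, let $a_1,\dots,a_T\in(0,1]$ be the eigenvalues of $S_\lambda^2$, whose sum is $d=\deff$. Then $\|S_\lambda\varepsilon\|_2^2$ has the law of $\sigma^2Y$, where $Y=\sum_ia_i\xi_i^2$ and the $\xi_i$ are independent standard normals. Put $t=\sqrt{2\log T}$, $q=\sqrt d+t$ and $\theta=t/q\in(0,1)$, so that $d/(1-\theta)=q\sqrt d$. Since
\[
\frac1{1-\theta a_i}=1+\frac{\theta a_i}{1-\theta a_i}\le\exp\Bigl(\frac{\theta a_i}{1-\theta}\Bigr),
\]
Markov's inequality applied to $e^{\theta Y/2}$ yields
\[
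\mathbb P(Y>q^2)\le e^{-\theta q^2/2}\prod_i(1-\theta a_i)^{-1/2}
\le e^{-\theta q(q-\sqrt d)/2}=e^{-t^2/2}=1/T .
\]
So $\|S_\lambda\varepsilon\|_2\le\sigma q$ with probability at least $1-1/T$. This proves (d), and the total failure probability is at most $2/T+1/T$.
\end{proof}

\begin{remark}[Constants]
\label{rem:constants}
If $2\|M^\top w\|_\infty\le\eta\lambda_1$, Step~2 works whenever $(1+\eta)(1-\gamma)<1-\eta$, that is, whenever $\eta<\gamma/(2-\gamma)$. This is also the range in which the source's estimate gives strict dual feasibility. In Step~3, comparing $\hat x$ with $\hat x+\tau\Delta$ for $\tau\in(0,1]$ gives $(2-\tau)\|M\Delta\|_2^2\le N(\Delta)$. Letting $\tau\to0$ improves the factor $2$ in (b) to $(2+\gamma)/4$, the value reached inside the original proof.
\end{remark}

\begin{remark}[Inexact solvers]
The two middle terms of \eqref{eq:key} differ by $\gamma^2\lambda_1\|z\|_1/2$, and Step~2 does not assume that $x$ is optimal. On the event of Step~1, every $x$ with $F(x)\le\min F+\delta$ therefore satisfies $\sum_{j\notin S}|x_j|\le2\delta/(\gamma^2\lambda_1)$. This bounds the false shocks left by an iterative solver that is stopped early.
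\end{remark}

\end{document}
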